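\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\setR}{\mathcal{R}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\setW}{\mathcal{W}}
\newcommand{\CT}{\mathit{CT}^{\mathbb{R}}_{\forall\forall}}
\newcommand{\out}{\mathsf{output}}
\newcommand{\KB}[2]{\langle #1,#2\rangle}

\title{No Normalisation into Atomic-Head Rules\\ Preserves Restricted Chase Termination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With the help of fresh predicates, every finite set of existential rules can be turned into a finite set of atomic-head rules that entails the same Boolean conjunctive queries, constants allowed, over the original predicates. The usual procedures for doing so may destroy termination of the restricted chase, that is, finiteness of all fair derivations from all factbases. Carral, Larroque, Mugnier and Thomazo proved that no computable procedure preserves both termination and non-termination, and left open whether termination alone can be preserved. We show that it cannot, even by a non-computable procedure. One terminating set of three rules over two binary predicates defeats every procedure, and does so on a factbase without fresh predicates. We also show that every normalisation of this set, whatever its heads, has an infinite, possibly unfair, derivation from some factbase that may use the fresh predicates.
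\end{abstract}

\section{Introduction}

Existential rules extend Datalog with existential quantifiers in rule heads. Queries over such rules are commonly answered with the \emph{chase}, which extends a set of facts until all rules are satisfied. The \emph{restricted} chase \cite{FKMP05} applies a rule only where its head is not yet satisfied, so its behaviour depends on the order of rule applications. A rule set ensures \emph{termination} if every fair order halts on every set of facts.

Several results on the restricted chase assume that rule heads are \emph{atomic}, i.e., consist of one atom. An example is the decidability of termination for guarded and for sticky rules in \cite{GMP20}. Any rule set can be brought into this form without changing query entailment. To transfer results about termination, one would like a normalisation procedure that also preserves termination.

Carral, Larroque, Mugnier and Thomazo \cite{CLMT22} studied this question systematically. They showed that the classical decomposition of heads loses termination. So does their two-way decomposition, although it preserves termination of the Datalog-first strategy. Their final theorem states that no \emph{computable} function into atomic-head rule sets preserves both termination \emph{and non-termination}. Its proof compares degrees of undecidability, a gap that was later widened when termination for arbitrary heads was shown to be $\Pi^1_1$-complete \cite{CGLT25}.

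An argument of this kind does not exhibit a rule set that cannot be normalised. Nor does it apply to a procedure that preserves termination and sometimes gains it, which would serve query answering just as well. The existence of such a procedure is left open in the conclusion of \cite{CLMT22}, where it is considered unlikely. Karimi, Zhang and You \cite{KZY21} also remark that the translation known for the Skolem chase has no counterpart for the restricted chase. We know of no earlier proof that covers arbitrary translations.

\paragraph{Contributions.}
We settle the question with a fixed set $\setW$ of three rules over two binary predicates, which ensures termination of the restricted chase (Section~\ref{sec:walks}). Call a finite rule set a \emph{reformulation} of $\setW$ if it agrees with $\setW$ on all factbases and Boolean conjunctive queries over these two predicates. As in \cite{CLMT22}, queries may contain constants.

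Our main result is that \emph{every atomic-head reformulation of $\setW$ has an infinite fair derivation from a factbase over the two original predicates} (Theorem~\ref{thm:atomic}). For normalisation procedures, this removes both restrictions from the theorem of \cite{CLMT22}: the procedure need not be computable, and it need not preserve non-termination. Unlike that theorem, ours uses preservation of entailment, as it must, since a constant function can preserve termination. Only one head of $\setW$ is not atomic, and it has two atoms. No such example exists with predicates of arity at most one (Proposition~\ref{prop:unary}).

For atomic heads, termination is equivalent to finiteness of all derivations, fair or not \cite{GMP20}. Our second result is that this stronger property is out of reach for any shape of heads: \emph{every reformulation of $\setW$ has an infinite, possibly unfair, derivation} (Theorem~\ref{thm:general}). In this result the factbase may use the fresh predicates.

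Both proofs start from the same observation. A reformulation has to simulate one step of a walk in a graph by a finite derivation. Replaying this derivation along an infinite path gives a derivation that is eventually invariant under a shift (Section~\ref{sec:replay}). We then fold the path onto a long cycle in such a way that the derivation stays infinite (Sections~\ref{sec:atomic} and~\ref{sec:general}).

Two ingredients come from earlier work. The set $\setW$ uses the emergency brake of Kr\"otzsch, Marx and Rudolph \cite{KMR19}, and stopping the chase when a cycle is detected also appears in \cite{GO18,BCKRT21}. Repeating a finite sequence of triggers under a map on terms is the idea behind the non-termination criteria of \cite{CDK17,GC23}.

\section{Preliminaries}

\paragraph{Rules and Queries}
A \emph{rule} $\rho$ is a formula $B[\vec x,\vec y]\to\exists\vec z.\,H[\vec x,\vec z]$, whose \emph{body} $B$ and \emph{head} $H$ are finite non-empty sets of atoms over variables and constants. Its \emph{frontier} $\vec x$ lists the variables that occur in both. Rule sets are finite unless stated otherwise. \emph{Factbases} and \emph{Boolean conjunctive queries} (BCQs) are finite, existentially closed sets of atoms, which may contain constants. We write $\KB{\setR}{F}\models Q$ if every model of the rule set $\setR$ and the factbase $F$ satisfies $Q$.

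\begin{definition}
A rule set $\setS$ is a \emph{reformulation} of $\setR$ if, for all factbases $F$ and BCQs $Q$ over the predicates of $\setR$, we have $\KB{\setR}{F}\models Q$ iff $\KB{\setS}{F}\models Q$. A \emph{normalisation procedure} is a function, not necessarily computable, that maps each rule set to one of its reformulations.
\end{definition}

This is the notion of normalisation procedure from \cite{CLMT22}. Every conservative extension of $\setR$ is a reformulation of $\setR$.

\paragraph{The Restricted Chase}
A \emph{trigger} on a set of atoms $J$ is a pair $t=(\rho,\pi)$, where $\rho$ is a rule as above and $\pi$ maps its body variables to terms so that $\pi(B)\subseteq J$. Its \emph{frontier tuple} is $\pi(\vec x)$. The set $\out(t)$ is obtained from $H$ by replacing $\vec x$ with $\pi(\vec x)$ and $\vec z$ with fresh terms, the \emph{nulls of $t$}. The trigger is \emph{applicable} on $J$ if no map $g$ on the variables of $H$ satisfies both $g(\vec x)=\pi(\vec x)$ and $g(H)\subseteq J$.

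A \emph{derivation} from $J$ is a sequence of triggers, each of which is an applicable trigger on the union of $J$ and the earlier outputs. Its \emph{result} is the union of $J$ and all outputs. It is \emph{fair} if no trigger with a rule from the rule set at hand is applicable on its result. The class $\CT$ consists of the rule sets for which every fair derivation from every factbase is finite.

No two triggers of a derivation have the same rule and the same frontier tuple. We may therefore name nulls by Skolem terms, as in \cite{Mar09}: the null of $(\rho,\pi)$ for the variable $z$ is $f_{\rho,z}(\pi(\vec x))$. The \emph{size} of a term is its number of symbols.

A map $\sigma$ on terms that fixes the constants of the rules acts on atoms argument by argument. If $t=(\rho,\pi)$ is a trigger on $J$, then $\sigma(t)=(\rho,\sigma\circ\pi)$ is a trigger on $\sigma(J)$. A special case is a \emph{replacement} $\theta$ of constants by constants, which also acts inside Skolem terms. A replacement preserves sizes and satisfies $\out(\theta(t))=\theta(\out(t))$.

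The next lemma is the Fairness Theorem of Gogacz, Marcinkowski and Pieris \cite[Theorem~4.1]{GMP20}. It is stated there for constant-free rules, so we recall their argument.

\begin{lemma}\label{lem:fair}
If a set of atomic-head rules has an infinite derivation from a factbase $F$, then it has an infinite fair derivation from $F$.
\end{lemma}
\begin{proof}
List the countably many possible triggers so that each appears infinitely often. We go through the list, maintaining an infinite derivation and a finite frozen prefix of it.

Suppose that the listed trigger $t$ is an applicable trigger on the current result. The single atom in $\out(t)$ can make a step of the derivation inapplicable only if it contains all frontier terms of that step. There are finitely many such steps. Insert $t$ after all of them, after the frozen prefix, and after its body has been derived. This gives an infinite derivation again.

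Now lengthen the frozen prefix by at least one step. If $t$ is a trigger on the current result, lengthen it until $t$ is an inapplicable trigger on the result of the prefix. The frozen prefixes converge to an infinite fair derivation.
\end{proof}

\section{A Rule Set that Records Walks}\label{sec:walks}

Let $\setW$ consist of the following rules:
\begin{align}
P(u,x)\wedge E(x,y)&\to\exists v.\,P(u,v)\wedge P(v,y)\label{r:step}\\
E(x,y)\wedge E(y,z)&\to E(x,z)\label{r:trans}\\
E(x,x)\wedge E(x,y)&\to P(x,y)\label{r:brake}
\end{align}
Think of $E$ as a graph. For a vertex $x$, the atom $P(u,x)$ says that the walk $u$ ends in $x$, and rule~\eqref{r:step} extends this walk by an edge. Once $x$ is known to lie on a cycle, rule~\eqref{r:brake} lets $x$ itself serve as the witness $v$.

\begin{proposition}\label{prop:term}
The rule set $\setW$ is in $\CT$.
\end{proposition}
\begin{proof}
Consider a fair derivation from a factbase with set of terms $V$. All $E$-atoms, and all atoms produced by \eqref{r:trans} and \eqref{r:brake}, are over $V$. Hence there is a step $s$ after which no atom over $V$ is added. By fairness, \eqref{r:trans} and \eqref{r:brake} are satisfied from step $s$ on.

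If a trigger with \eqref{r:step} creates a null, call the image of $u$ its \emph{parent} and the image of $y$ its \emph{position}. Every term has at most $|V|$ children. For a created null $v$, the only $w\in V$ for which $P(v,w)$ is ever derived is the position of $v$. Thus, if a created null has position $x$ and a child with position $y$, then $E(x,y)$ holds. If that child is created after step $s$, then $E(x,x)$ does not hold: otherwise $P(x,y)$ would be present, and $x$ would witness that the trigger is inapplicable.

If the derivation were infinite, K\"onig's lemma would give an infinite chain of nulls created after step $s$, each the parent of the next. Two of them would have the same position $x$. Transitivity would then give $E(x,x)$, a contradiction.
\end{proof}

For the rest of the paper, fix a reformulation $\setS$ of $\setW$. Take distinct constants $a,d,c_0,c_1,\dots$ that do not occur in $\setS$, and let
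\[
L=\{P(a,c_0)\}\cup\{E(c_i,c_{i+1})\mid i\ge0\}.
\]
Let $\setS^+$ be the infinite set consisting of $\setS$ and all logically valid rules whose constants occur in $\setS$. The valid rules will only be used in Section~\ref{sec:general}. Let $M$ be the least superset of $L$ that includes the output of every trigger on $M$ with a rule in $\setS^+$, applicable or not.

Whatever predicates $\setS$ uses internally, the Skolem term for a walk has to mention every vertex that the walk has entered:

\begin{lemma}\label{lem:memory}
Let $v_0,v_1,\dots$ be terms such that $P(v_n,c_n)$ and $P(v_n,v_{n+1})$ are in $M$ for all $n$. Then $c_i$ is a subterm of $v_n$ whenever $1\le i\le n$.
\end{lemma}
\begin{proof}
Suppose that $c_i$ is not a subterm of $v_n$. Let $\theta$ replace $c_i$ by $d$, so that $\theta(v_n)=v_n$. The atoms $P(v_j,c_j)$ and $P(v_j,v_{j+1})$ with $j\le n$ are obtained from some finite $F_0\subseteq L$ by triggers with rules in $\setS^+$. Hence these atoms and their images under $\theta$ can all be obtained in this way from $F=F_0\cup\theta(F_0)$.

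Every model of $\KB{\setS}{F}$ satisfies $\setS^+$. Interpreting the Skolem functions by a choice of witnesses makes all the atoms so obtained true in that model. Therefore $\KB{\setS}{F}$ entails the BCQ
\[
Q=P(y_i,c_i)\wedge P(y'_i,d)\wedge P(y_n,c_n)\wedge\bigwedge_{i\le j<n}\big(P(y_j,y_{j+1})\wedge P(y'_j,y'_{j+1})\big),
\]
where $y'_n$ and $y_n$ are the same variable. Since $\setS$ is a reformulation, $\KB{\setW}{F}\models Q$.

We give a countermodel. Its elements are the vertices $d,c_0,c_1,\dots$ and, as separate elements, the non-empty finite sequences of vertices. The constant $a$ denotes the sequence $(c_0)$. The predicate $P$ relates each sequence to its last entry and to each of its extensions by one entry. The predicate $E$ is the transitive closure of the edges of $F$. It is irreflexive, because each edge increases the index if we give $d$ the index $i$. This structure is a model of $F$ and $\setW$.

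In a match of $Q$, every variable is mapped to a sequence, since it has an outgoing $P$-atom. A sequence has at most one $P$-predecessor. Going backwards from $y_n=y_n'$, we find that $y_i$ and $y'_i$ are mapped to the same sequence. It would end in both $c_i$ and $d$, which is impossible.
\end{proof}

\section{Replaying a Derivation}\label{sec:replay}

By the \emph{terms of} a set of atoms we mean the arguments of its atoms together with the constants of $\setS$.

A set $I$ with $L\subseteq I\subseteq M$ is \emph{closed} if, for each of its terms $f_{\rho,z}(\vec u)$ with $\rho\in\setS$, it includes the output for the rule $\rho$ and the frontier tuple $\vec u$. Adding the output of a trigger with a rule in $\setS$ keeps a set closed. If this trigger is applicable, then its nulls are new terms.

A \emph{block} on a closed set $I$ is a finite sequence $D$ of triggers with rules in $\setS$. Each of them must be a trigger on the union of $I$ and the earlier outputs, and its nulls must not be terms of this union. Every finite derivation from $I$ is thus a block, but the triggers of a block need not be applicable. We write $\out(D)$ for the union of the outputs and $I+D$ for $I\cup\out(D)$.

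\begin{definition}
A \emph{loop} $(I,D,\sigma,A)$ consists of a closed set $I$, a block $D$ on $I$, a map $\sigma$ from the terms of $I$ to those of $I+D$, and a finite set $A\subseteq I$, such that:
\begin{itemize}
\item[(L1)] $\sigma$ fixes the constants of $\setS$, $\sigma(c_i)=c_{i+1}$ for all $i$, and $\sigma(I)\cup\{P(a,\sigma(a))\}\subseteq I+D$;
\item[(L2)] the set $X=\bigcup_{r\ge0}\sigma^r(A)$ is included in $I$, and $I\setminus X$ is finite;
\item[(L3)] the terms of $I$ have bounded size and use finitely many function symbols.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:start}
There is a loop $(L,D,\sigma,A)$ in which $D$ is a derivation from $L$.
\end{lemma}
\begin{proof}
On the factbase $\{P(a,c_0),E(c_0,c_1)\}$, the set $\setW$ entails $\exists v.\,P(a,v)\wedge P(v,c_1)$, and hence so does $\setS$. Since $L$ is countable, $\setS$ has a fair derivation from $L$, whose result is a model of $\setS$ and this factbase. Some finite prefix $D$ of it therefore yields $P(a,v)$ and $P(v,c_1)$ for some term $v$. Put $\sigma(a)=v$, define $\sigma$ on the other constants as in (L1), and let $A=\{E(c_0,c_1)\}$.
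\end{proof}

\begin{lemma}[Unrolling]\label{lem:unroll}
Let $(I_0,D_0,\sigma,A)$ be a loop. There are blocks $D_1,D_2,\dots$, with $I_{n+1}=I_n+D_n$, and an extension of $\sigma$ to the terms of $I_\infty=\bigcup_nI_n$, such that for all $n$:
\begin{itemize}
\item[(a)] $(I_n,D_n,\sigma,A)$ is a loop, with $\sigma$ restricted to the terms of $I_n$;
\item[(b)] $D_{n+1}$ is the derivation from $I_{n+1}$ obtained by going through the triggers $\sigma(t)$, for $t$ in $D_n$, and keeping those that are applicable when their turn comes;
\item[(c)] if $\sigma(t)$ is kept, then $\sigma$ maps each null $f(\vec u)$ of $t$ to $f(\sigma(\vec u))$.
\end{itemize}
\end{lemma}
\begin{proof}
Assume (a) for $n$, and go through the triggers $t$ of $D_n$ in order. We maintain that $\sigma$ maps the atoms present before $t$ into the current set $J$, which is initially $I_{n+1}$. Then $\sigma(t)$ is a trigger on $J$, and $\sigma$ is not yet defined on the nulls of $t$.

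If $\sigma(t)$ is applicable, append it to $D_{n+1}$, add its output to $J$, and define $\sigma$ on these nulls as in (c). Otherwise, map them to witnesses for the head of $\sigma(t)$ in $J$. In both cases $\sigma(\out(t))\subseteq J$. At the end we have $\sigma(I_{n+1})\subseteq I_{n+2}$, which gives (L1). Conditions (L2) and (L3) are unaffected by finitely many additional atoms.
\end{proof}

Fix an unrolled loop. By (b), the lengths of the blocks never increase. Let $n_0$ be the least index from which they are constant. For $n\ge n_0$ all triggers are kept, so $D_{n+1}=\sigma(D_n)$, and $\sigma$ maps the nulls of $D_n$ bijectively to those of $D_{n+1}$. Define the $n$-th \emph{layer} as
\[
\Lambda_n=\sigma^n(A)\cup\out(D_n).
\]
Then $\Lambda_{n+1}=\sigma(\Lambda_n)$ for all $n\ge n_0$.

The \emph{orbit} of a term $w$ is the sequence $w,\sigma(w),\sigma^2(w),\dots$; we call it infinite if its entries are pairwise distinct. The orbits of the nulls of $D_{n_0}$ are infinite and pairwise disjoint. We call them the \emph{created rays}. Among the infinite orbits of terms of $A$, choose a maximal family of pairwise disjoint ones, and call them the \emph{given rays}. These consist of terms of $I_0$, so they are disjoint from the created rays.

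A term is \emph{moving} if it lies on a ray, and its \emph{level} is its index on that ray, starting from $0$. A term $w$ is \emph{periodic} if $\sigma^p(w)=w$ for some $p\ge1$. No term is both moving and periodic.

\begin{lemma}\label{lem:shape}
Every unrolled loop has the following properties.
\begin{itemize}
\item[(i)] The terms of $I_\infty$ have unbounded size, and no block is empty.
\item[(ii)] Only finitely many terms of $I_\infty$ are not moving. The map $\sigma$ is injective on the set of terms that are moving or periodic, and maps this set into itself.
\item[(iii)] There are $n_1\ge n_0$ and $\delta\ge1$ such that, for all $n\ge n_1$, every term of $\Lambda_n$ is periodic, or is moving with level in $[n-\delta,n+\delta]$.
\item[(iv)] Call an atom \emph{regular} if it is in $\Lambda_n$ for some $n\ge n_1$. All but finitely many atoms of $I_\infty$ are regular.
\end{itemize}
\end{lemma}
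\begin{proof}
(i) The set $I_\infty\subseteq M$ contains $P(a,c_0)$ and $P(a,\sigma(a))$, and $\sigma(I_\infty)\subseteq I_\infty$. So Lemma~\ref{lem:memory} applies to $v_n=\sigma^n(a)$, and $v_n$ has size at least $n$. If some $D_n$ were empty, then $I_\infty=I_n$, contradicting (L3).

(ii) The orbit of a term of $A$ has finitely many distinct entries, or else it meets a given ray and stays on it. Thus almost all terms of $X$ are moving. The set $I_{n_0}\setminus X$ is finite, and all later nulls are moving. For the second claim, $\sigma$ permutes the periodic terms and shifts each ray.

(iii) By (ii), every sufficiently high power of $\sigma$ maps a given term to a moving or periodic one. Choose $n_1\ge n_0$ such that all terms of $\Lambda_{n_1}$ are of these kinds, and choose $\delta$ for this layer. Applying $\sigma$ gives the claim for the later layers.

(iv) We have $I_\infty=(I_0\setminus X)\cup\bigcup_n\Lambda_n$, and each layer is finite.
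\end{proof}

\section{No Atomic-Head Normalisation for the Restricted Chase}\label{sec:atomic}

In this section, all rules of $\setS$ have atomic heads. We unroll the loop of Lemma~\ref{lem:start}, so that $D_0D_1D_2\cdots$ is a derivation from $L$ with result $I_\infty$. Our aim is to fold it onto a finite factbase.

Choose $N>4\delta$ such that $\sigma^N$ fixes all periodic terms. Then choose $m\ge1$ so large that no $c_i$ with $i\ge m$ occurs, even as a subterm, in any of the following finitely many objects:
\begin{itemize}
\item the atoms of $I_\infty$ that are not regular;
\item the outputs of the blocks $D_n$ with $n<n_1$;
\item the terms of $I_\infty$ that are not moving, or whose level is less than $n_1+\delta$.
\end{itemize}
A term of $I_\infty$ is \emph{late} if it has a subterm $c_i$ with $i\ge m$. Late terms are thus moving, have level at least $n_1+\delta$, and occur only in regular atoms. Two late terms are \emph{twins} if one is the image of the other under $\sigma^q$ for a positive multiple $q$ of $N$.

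Let $\varphi$ be the replacement that sends $c_i$ to $c_{m+((i-m)\bmod N)}$ for $i\ge m$ and fixes all other constants. It maps $L$ to the factbase
\[
\varphi(L)=\{P(a,c_0)\}\cup\{E(c_i,c_{i+1})\mid 0\le i<m+N-1\}\cup\{E(c_{m+N-1},c_m)\}.
\]
We first determine which terms $\varphi$ identifies.

\begin{lemma}\label{lem:align}
Let $\vec u\ne\vec u'$ be tuples of equal length, each consisting of arguments of a single atom of $I_\infty$. Suppose that $u_i$ and $u'_i$ are equal or twins for every $i$. Then one tuple is the image of the other under $\sigma^q$ for a positive multiple $q$ of $N$.
\end{lemma}
\begin{proof}
Both atoms contain a late term, so both are regular. At each position $i$, either $u_i=u'_i$ is periodic, or $u_i$ and $u'_i$ lie on the same ray and their levels differ by a multiple of $N$. Within a regular atom, levels differ by at most $2\delta$. Hence the signed differences at any two positions are within $4\delta<N$ of each other, so they all equal one multiple $q$ of $N$. We have $q\ne0$ since $\vec u\ne\vec u'$. As $\sigma^{|q|}$ fixes the periodic terms, the claim follows.
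\end{proof}

\begin{lemma}\label{lem:twins}
Distinct terms $w,w'$ of $I_\infty$ with $\varphi(w)=\varphi(w')$ are twins. In particular, $\varphi$ is injective on the arguments of each atom of $I_\infty$.
\end{lemma}
\begin{proof}
We use induction on the common size of $w$ and $w'$. If they are constants, they are $c_i$ and $c_j$ with $i,j\ge m$ and $i\equiv j\pmod N$, so they are twins.

Otherwise, $w=f(\vec u)$ and $w'=f(\vec u')$ with $\vec u\ne\vec u'$ and $\varphi(\vec u)=\varphi(\vec u')$. Since heads are atomic, all entries of $\vec u$ are arguments of the atom in which $w$ was created, and likewise for $\vec u'$. By induction, corresponding entries are equal or twins. By Lemma~\ref{lem:align} and symmetry, we may assume that $\vec u=\sigma^q(\vec u')$ for a positive multiple $q$ of $N$. Both tuples contain a late term, so $w$ and $w'$ are late. Thus $w'$ is created in a block $D_n$ with $n\ge n_1$, and Lemma~\ref{lem:unroll}(c) gives $\sigma^q(w')=f(\sigma^q(\vec u'))=w$.

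For the last claim, twins have levels at least $N$ apart, so no regular atom contains both.
\end{proof}

The next lemma is the central step. Folding makes a trigger inapplicable only when its folded output is already present, in which case nothing is lost by skipping it.

\begin{lemma}\label{lem:fold}
Let $t$ be a trigger of $D_0D_1\cdots$, and let $J$ be the set of atoms present before $t$. If $\varphi(t)$ is not applicable on $\varphi(J)$, then $\varphi(\out(t))\subseteq\varphi(J)$.
\end{lemma}
\begin{proof}
Let $t$ belong to $D_n$ and have head atom $H$, frontier $\vec x$ and frontier tuple $\vec u$. By assumption, there is $\beta\in J$ such that $\varphi(\beta)$ is an instance of $H$ with $\vec x$ mapped to $\varphi(\vec u)$. The map $\varphi$ is injective on the arguments of $\beta$, and each constant of $\setS$ is its own only preimage. Therefore $\beta$ is itself an instance of $H$, with $\vec x$ mapped to some $\vec u'$ such that $\varphi(\vec u')=\varphi(\vec u)$.

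Since $t$ is applicable on $J$, we have $u_i\ne u'_i$ for some $i$. These two terms are twins by Lemma~\ref{lem:twins}. Hence $n\ge n_1$, the atom $\beta$ is regular, and the level of $u_i$ is in $[n-\delta,n+\delta]$. By Lemmas~\ref{lem:align} and~\ref{lem:twins}, one of the following cases holds for a positive multiple $q$ of $N$.

\emph{Case $\vec u'=\sigma^q(\vec u)$.} The late term $u'_i$ has level at least $n-\delta+N>n+\delta$, so $\beta$ is not an output of $D_0,\dots,D_n$. Thus $\beta\in L$, and $\beta=E(c_j,c_{j+1})$ for some $j$. The entries of $\vec u$ are then constants too, and they arise from those of $\vec u'$ by subtracting $q$ from each index. As $u_i$ is late, $j+1-q\ge m\ge1$. So $E(c_{j-q},c_{j+1-q})$ is in $L$ and makes $t$ inapplicable on $J$. This case is therefore impossible.

\emph{Case $\vec u=\sigma^q(\vec u')$.} The level of $u'_i$ is at least $n_1+\delta$ and at most $n+\delta-q$, so $n-q\ge n_1$. Hence $t=\sigma^q(t')$ for a trigger $t'$ of $D_{n-q}$. The frontier tuple of $t'$ and the tuple $\vec u'$ consist of moving or periodic terms, and $\sigma^q$ maps both to $\vec u$. By Lemma~\ref{lem:shape}(ii) they are equal. Thus $\varphi(t')$ and $\varphi(t)$ have the same rule and frontier tuple, and
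\[
\varphi(\out(t))=\varphi(\out(t'))\subseteq\varphi(J).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:atomic}
Every reformulation of $\setW$ with atomic heads has an infinite fair derivation from some factbase over the predicates $P$ and $E$. Consequently, no normalisation procedure $f$ into atomic-head rule sets, computable or not, satisfies $f(\CT)\subseteq\CT$.
\end{theorem}
\begin{proof}
Start from $\varphi(L)$ and go through the triggers $\varphi(t)$, for $t$ in $D_0D_1\cdots$, skipping those that are not applicable. By induction and Lemma~\ref{lem:fold}, the set reached before $\varphi(t)$ is the image under $\varphi$ of the set present before $t$. We obtain a derivation with result $\varphi(I_\infty)$. Since $\varphi$ preserves sizes, this result is infinite by Lemma~\ref{lem:shape}(i), and so is the derivation. Lemma~\ref{lem:fair} gives an infinite fair one. The second claim follows because $\setW\in\CT$ by Proposition~\ref{prop:term}.
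\end{proof}

The arity of the predicates of $\setW$ is the least possible:

\begin{proposition}\label{prop:unary}
Every rule set whose predicates have arity at most one has an atomic-head reformulation in $\CT$.
\end{proposition}
\begin{proof}
We combine the piece and one-way decompositions studied in \cite{CLMT22}. Replace each rule $B\to\exists\vec z.\,H$ as follows. For each $\alpha\in H$ without an existential variable, take $B\to\alpha$. For each $z$ in $\vec z$, take a fresh predicate $U$, the rule $B\to\exists z.\,U(z)$, and the rules $U(z)\to\alpha$ for all $\alpha\in H$ that contain $z$. The result is a conservative extension. Its non-Datalog rules have empty frontiers, so a derivation applies each of them at most once and is finite.
\end{proof}

\section{No Normalisation Removes Fairness}\label{sec:general}

We now allow $\setS$ to have arbitrary heads. Then $\setS$ may well be in $\CT$, as $\setW$ itself is. We show that it still has an infinite derivation if fairness is not required.

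The proof of Lemma~\ref{lem:fold} does not carry over, because a head may be satisfied by a combination of atoms from different turns around the cycle. We deal with this by choosing a loop with a shortest block. If such a combination made a trigger inapplicable, we could supply copies of the required atoms in advance and obtain a shorter block. The valid rules in $\setS^+$ provide these copies.

\begin{theorem}\label{thm:general}
Every reformulation $\setS$ of $\setW$ has an infinite, not necessarily fair, derivation from some factbase, which may use predicates other than $P$ and $E$. Consequently, no normalisation procedure maps every rule set in $\CT$ to one whose derivations from all factbases are finite.
\end{theorem}
\begin{proof}
Loops exist by Lemma~\ref{lem:start}. Choose one whose block is as short as possible, and unroll it. By minimality and Lemma~\ref{lem:unroll}(a), all blocks have the same length, so $n_0=0$. They are non-empty by Lemma~\ref{lem:shape}(i). Thus $D_1D_2\cdots$ is an infinite derivation from $I_1$. For a trigger $t$ of this derivation, let $J_t$ be the set of atoms present before $t$. Note that $\sigma(J_t)\subseteq J_{\sigma(t)}$.

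\medskip\noindent\emph{Step 1: folding the given rays.}
Let $h$ be the largest number of atoms in a head of $\setS$. Choose $N>(h+1)(2\delta+1)$ such that $\sigma^N$ fixes all periodic terms. Write $w\approx w'$ if $w=w'$, or if both terms lie on the same given ray and their levels are congruent modulo $N$. The map $\sigma$ preserves this equivalence relation. We extend $\approx$ to atoms argument by argument.

The terms of $I_1$ fall into finitely many classes. Let $\psi$ send each of these terms to a constant naming its class, where the constants of $\setS$ name themselves. Let $\psi$ leave the nulls of $D_1D_2\cdots$ unchanged. Then $\psi(I_1)$ is a factbase, each $\psi(t)$ is a trigger on $\psi(J_t)$, and the nulls of $t$ are not terms of $\psi(J_t)$. If each $\psi(t)$ is applicable on $\psi(J_t)$, we have an infinite derivation from $\psi(I_1)$, up to the names of the nulls, and we are done.

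Suppose that this fails for a trigger $t=(\rho,\pi)$ with head $H$. Then there are a map $g$ from the variables of $H$ to terms of $I_\infty$ and atoms $\beta_\gamma\in J_t$ such that $g$ agrees with $\pi$ on the frontier and
\[
g(\gamma)\approx\beta_\gamma\qquad\text{for all }\gamma\in H.
\]
This situation is preserved when we apply $\sigma$ to $t$, $g$ and all $\beta_\gamma$. If the images of an atom under the powers of $\sigma$ are pairwise distinct, they are eventually regular by Lemma~\ref{lem:shape}(iv). Otherwise they eventually contain only periodic terms. After applying a high power of $\sigma$, we may therefore assume that:
\begin{itemize}
\item $t$ belongs to $D_n$ with $n\ge n_1+N$;
\item each $\beta_\gamma$ either has only periodic terms, or else belongs to a layer $\Lambda_{n_\gamma}$ with $n_\gamma\ge n_1$.
\end{itemize}
In particular, all values of $g$ are moving or periodic.

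\medskip\noindent\emph{Step 2: cutting the cycle.}
The intervals $[n-\delta,n+\delta]$ and $[n_\gamma-\delta,n_\gamma+\delta]$ cover at most $(h+1)(2\delta+1)<N$ residues modulo $N$. Choose $b$ with $n-N<b\le n$ whose residue is not covered, and let $Z=[b,b+N)$. Each of these intervals lies within one translate of $Z$ by a multiple of $N$, and $[n-\delta,n+\delta]$ lies within $Z$ itself. Also, $b\ge n_1$.

For a moving term $w$, let $\hat w$ be the term on the same ray whose level is in $Z$ and congruent to that of $w$ modulo $N$. For a periodic term, let $\hat w=w$. We use the same notation for atoms and for $g$. Since $w\approx w'$ implies $\hat w=\hat w'$, we have $\hat g(\gamma)=\hat\beta_\gamma$ for all $\gamma\in H$. The frontier terms of $t$ are terms of $\Lambda_n$, so $\hat g$ still agrees with $\pi$ on the frontier.

Let $H_1$ be the set of $\gamma\in H$ for which $\beta_\gamma$ has only periodic terms or $n_\gamma\in Z$. Let $H_2=H\setminus H_1$. For $\gamma\in H_1$ we have $\hat\beta_\gamma=\beta_\gamma$. For $\gamma\in H_2$, write $\beta_\gamma=\sigma^{n_\gamma-n_1}(\beta)$ with $\beta\in\Lambda_{n_1}$. Then $\hat\beta_\gamma=\sigma^{n'-n_1}(\beta)$, where $n'\in Z$ is congruent to $n_\gamma$. Hence
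\begin{equation}\label{eq:lift}
\hat g(H_1)\subseteq J_t\qquad\text{and}\qquad\hat g(H_2)\subseteq I_\infty.
\end{equation}
Since $t$ is applicable on $J_t$, the set $H_2$ is not empty.

Let $\vec z$ list the variables of $H_2$ that $g$ maps to terms on created rays, and let $\vec y$ list its other variables. For $z$ in $\vec z$, the term $g(z)$ is alone in its class, so it occurs in $\beta_\gamma$ for every $\gamma$ that contains $z$. One such $\gamma$ is in $H_2$, so the level of $g(z)$ is outside $Z$. It follows that
\begin{equation}\label{eq:private}
\text{no variable of $\vec z$ occurs in $H_1$ or in the frontier of $\rho$.}
\end{equation}
The terms $\hat g(\vec y)$ are periodic or lie on given rays. As $n_0=0$, they and all their images under powers of $\sigma$ are terms of $I_0$.

\medskip\noindent\emph{Step 3: a loop with a shorter block.}
Consider the logically valid rule
\[
\rho^*=\quad H_2[\vec y,\vec z]\to\exists\vec z'.\,H_2[\vec y,\vec z'],
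\]
which belongs to $\setS^+$. By (L3), we can choose the variables $\vec z'$ so that the function symbols of $\rho^*$ neither occur in $I_0$ nor belong to a rule of $\setS$. For $r\ge0$, let $C_r$ be the output of $(\rho^*,\sigma^r\circ\hat g)$. By \eqref{eq:lift} this is a trigger on $I_\infty\subseteq M$, so $C_r\subseteq M$. Extend $\sigma$ to the nulls of these triggers by $\sigma(f(\vec u))=f(\sigma(\vec u))$. Then $\sigma(C_r)=C_{r+1}$.

Put $C=\bigcup_rC_r$. We claim that $(I_n\cup C,\,D_n,\,\sigma,\,A\cup C_0)$ is a loop. The only terms that $C$ adds to $I_n$ are nulls of $\rho^*$ whose arguments are terms of $I_0$. So $I_n\cup C$ is closed, $D_n$ is a block on it, and (L3) holds. Conditions (L1) and (L2) follow from $\sigma(C_r)=C_{r+1}$.

Unroll this new loop. Its block has the least possible length, so all triggers are kept. By Lemma~\ref{lem:unroll}(b) and (c), its next block is again $D_{n+1}$, and $\sigma(t)$ is applicable on $J_{\sigma(t)}\cup C$.

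Now map $\vec z$ to the corresponding nulls of $(\rho^*,\sigma\circ\hat g)$, and map all other variables of $H$ by $\sigma\circ\hat g$. By \eqref{eq:lift} and \eqref{eq:private}, this map agrees with $\sigma\circ\pi$ on the frontier and sends $H_1$ into $\sigma(J_t)\subseteq J_{\sigma(t)}$. It sends $H_2$ to $C_1$. Hence $\sigma(t)$ is not applicable on $J_{\sigma(t)}\cup C$, a contradiction.

The second claim of the theorem follows from Proposition~\ref{prop:term}.
\end{proof}

\section{Conclusion}

Restricting to atomic heads reduces what terminating rule sets can express. The set $\setW$ ensures termination of the restricted chase, and none of its atomic-head reformulations does, whatever fresh predicates it uses and however it is found. Moreover, every terminating reformulation of $\setW$ depends on fairness for its termination.

Three questions remain. First, can a rule set whose derivations are all finite, fair or not, always be normalised into a terminating atomic-head rule set? Second, is there a fixed $k\ge2$ such that heads with at most $k$ atoms always suffice to preserve termination? Third, can the factbase in Theorem~\ref{thm:general} be chosen over the original predicates, as it is in Theorem~\ref{thm:atomic}?

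\end{document}
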